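\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\Xb}{\overline X}
\newcommand{\Wt}{\widetilde W}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{\textbf{Annealed Allocation among Tied Treatments and the\\ Exact Amount of Exploration Needed for an Equal Split}}
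\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive trial should move patients away from inferior treatments and still share them evenly among treatments that are equally good. \citet{KDB} showed that annealed randomization splits patients equally among tied best treatments, provided the estimated contrasts within the tie are negligible relative to the randomization scale. We determine exactly when the equal split occurs under their forced-exploration safeguard. The result covers any number of treatments, product-score rules with a log-concave link as well as softmax, monotone deterministic schedules, and non-degenerate responses with a moment of order above two. Two explicit series decide whether the equal split has probability zero, probability one, or a probability strictly in between. In the intermediate case, each nonempty subset of the tied treatments takes over the trial with positive probability, although every sample mean is consistent. For probit allocation with scale $n^{-\rho}$, $0<\rho<1/2$, an almost sure equal split forces each inferior treatment to have received more than $n^{2\rho}/(\log n)^{s}$ patients infinitely often, for every $s>3$, and the order $n^{2\rho}/(\log n)^3$ is attainable. Slower cooling gives the equal split with almost sure inferior exposure that grows as slowly as we please. If the scale never drops abruptly, the allocation to a starved treatment obeys an arcsine law. For two normal treatments and slow enough cooling, the second series also decides whether the local power of equal allocation is retained.
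\end{abstract}

\section{Introduction}

Response-adaptive designs are usually judged by what they do when one treatment is better than the rest. What they do when the best treatments are tied matters as well. A tie is the null hypothesis of the final comparison, so the allocation at a tie governs the size and the local power of the test. A design that abandons one of two equally good treatments gains nothing for its patients and loses the comparison.

For a fixed smooth rule this difficulty does not arise. The probit design of \citet{BB} assigns a treatment with probability $\Phi(\widehat\Delta_n/c)$, where $\widehat\Delta_n$ is its estimated advantage, and it is asymptotically balanced at a tie. \citet{HR} give the general theory of designs with positive limiting proportions. \citet{KDB} observed that a fixed rule exposes linearly many patients to the inferior treatment. They therefore let the scale $c_n$ decrease to zero, and guarded against early errors by assigning patient $n$ completely at random with a probability $\varepsilon_n$ whose sum diverges. The bandit counterparts are Boltzmann exploration, whose expected regret was studied by \citet{CGLN}, and the forcing schemes of \citet{CK}, whose regret grows arbitrarily slowly almost surely.

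Ties have recently received much attention in the bandit literature, because asymptotically deterministic sample sizes justify Wald inference \citep{LW}. \citet{ZJM} found non-normal limits at a tie for batched algorithms. \citet{KZ} showed that an upper-confidence-bound rule balances tied arms while Thompson sampling need not, and \citet{Han} characterized the random limiting allocation of Thompson sampling. \citet{HPK} and \citet{YZ} proved that inflating the sampling variance restores the equal split in probability, the latter for any number of tied arms. In these balancing results the exploration term is larger for an arm with fewer observations, and this pulls a lagging arm back. An annealed rule does not use the allocation counts, and so it lacks this restoring force.

The closest result is Theorem 7.1(b) of \citet{KDB}. It gives the equal split for their annealed product-score rule, assuming that the sample means are consistent and that the contrasts within the tie are $o(c_n)$ almost surely. The second assumption concerns the unknown sample path. Their Remark 7.2 supports it by the law of the iterated logarithm, appealing to the symmetry of the rule to give every tied treatment a linear share. On that reasoning, any scale much larger than $\sqrt{\log\log n/n}$ would do. Forced exploration supplies the consistency, and one is led to ask how far the conclusion extends.

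\medskip
\noindent\emph{For which schedules $(c_n)$ and $(\varepsilon_n)$ does guarded annealed randomization divide the patients equally among the tied best treatments?}
\medskip

Symmetry does not settle the matter. A treatment that falls behind is kept alive by forced assignments, so its sample size is of order $E_n=\varepsilon_1+\cdots+\varepsilon_n$. Its estimation error is then of order $E_n^{-1/2}$, which can be far larger than $c_n$. Positive errors attract patients and are quickly corrected, whereas negative errors persist. For the probit link, the outcome is decided by the two series
\[
 \sum_n\frac{1}{n}\,e^{-\eta nc_n^2}
 \qquad\text{and}\qquad
 \sum_n\frac{\varepsilon_n}{\sqrt{E_n}}\;\sup_{i\ge n}c_i\sqrt{\log(ic_i^2\vee e)} .
\]
If the first diverges for some $\eta>0$, the equal split has probability zero. Otherwise it has positive probability, and this probability is one exactly when the second series diverges.

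We prove this classification (Theorem \ref{thm:main}) for any number of treatments, under Assumptions \ref{ass:model} and \ref{ass:pi} below. It yields a lower bound on the inferior exposure of polynomially cooled probit and softmax designs that split ties equally, with the exact power of the logarithm. It also yields slowly cooled designs that split ties equally with arbitrarily slow almost sure growth of the inferior counts. When the symmetry breaks and $\inf_n c_{2n}/c_n>0$, we find the joint limit law of the count and the sample mean of a starved treatment. The second series is a relative of the test of \citet{Hirsch} for the one-sided maximum of a random walk, and Lemma \ref{lem:hirsch} is a variant of the divergence half of that test. The converse is harder, because annealed assignments feed back into the sample size. We handle this feedback by a martingale inequality that closes on itself (Proposition \ref{prop:starve}).

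Section \ref{sec:prelim} sets out the model. Section \ref{sec:prop} finds the possible limiting proportions. Sections \ref{sec:div} and \ref{sec:sum} treat the divergent and the summable case, and the latter ends with the classification. Section \ref{sec:inf} draws the consequences for inference, and Section \ref{sec:end} lists what remains open. We write $\Phi$ for the standard normal distribution function, $x^{\pm}$ for positive and negative parts, and $\asymp$ for equality of order.

\section{Preliminaries: Model and Notations}\label{sec:prelim}

There are $k\ge2$ independent streams of i.i.d.\ responses $X_{j,1},X_{j,2},\ldots$, with means $\theta_j$ and variances $\sigma_j^2$. Let $\Xb_{j,m}$ be the average of the first $m$ entries of stream $j$, and put $S_{j,m}=m(\Xb_{j,m}-\theta_j)$. Each treatment first receives $m_0\ge1$ patients. After $n$ patients, treatment $j$ has count $N_{j,n}$ and sample mean $\hth_{j,n}=\Xb_{j,N_{j,n}}$.

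With probability $\varepsilon_{n+1}$, independently of the responses and of the past, the next assignment $A_{n+1}$ is \emph{forced} and is drawn uniformly. Otherwise it is drawn from a probability vector $\pi(\hth_n/c_n)$, where $\hth_n=(\hth_{1,n},\ldots,\hth_{k,n})$. Let $\F_n$ be the history up to stage $n$, including which assignments were forced. Then
\begin{equation}\label{eq:rule}
 p_{j,n}:=\Prob(A_{n+1}=j\mid\F_n)=\frac{\varepsilon_{n+1}}{k}+(1-\varepsilon_{n+1})\,\pi_j(\hth_n/c_n).
\end{equation}
The following two assumptions are in force everywhere.

\begin{assumption}[Responses and schedules]\label{ass:model}
For some $r\in(2,3]$ and every $j$, we have $\Exp|X_{j,1}|^r<\infty$ and $\sigma_j>0$. The sequences $c_n>0$ and $\varepsilon_n\in(0,1)$ are deterministic, nonincreasing, and tend to zero, and $E_n=\sum_{i\le n}\varepsilon_i\to\infty$.
\end{assumption}

\begin{assumption}[Allocation function]\label{ass:pi}
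The measurable map $\pi$ depends on $y\in\R^k$ only through the differences $y_i-y_j$. There are a constant $K\ge1$ and a convex, strictly increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that
\begin{enumerate}[label=(\alph*)]
\item $\pi_j(y)\le e^{-\psi(y_i-y_j)}\pi_i(y)$ whenever $y_i\ge y_j$;
\item $\pi_j(y)\ge K^{-1}\exp\{-K\psi(\max_i y_i-y_j)\}$;
\item $\pi_i(y)-\pi_j(y)\to0$ as $y_i-y_j\to0$, uniformly in $y$.
\end{enumerate}
\end{assumption}

\begin{example}[Product scores and softmax]\label{ex:rules}
The product-score rule of \citet{KDB} has $\pi_j=R_j/\sum_iR_i$ with $R_j(y)=\prod_{i\ne j}G(y_j-y_i)$. Let $G$ be a symmetric, strictly positive, log-concave distribution function, such as the probit or logistic link, and take $\psi(x)=-\log\{2G(-x)\}$. If $x=y_i-y_j\ge0$, then $R_j/R_i\le G(-x)/G(x)\le2G(-x)$, which is (a). Parts (b) and (c) follow from $R_j\ge G(y_j-\max_iy_i)^{k-1}$, the bounds $2^{1-k}\le\sum_iR_i\le k$, and the uniform continuity of $G$. For $k=2$ and $G=\Phi$, rule \eqref{eq:rule} is the guarded rule of their Theorem 4.5. The softmax rule $\pi_j(y)=e^{y_j}/\sum_ie^{y_i}$ satisfies Assumption \ref{ass:pi} with $\psi(x)=x$.
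\end{example}

Let $B$ be the set of treatments with the largest mean, and let $b=|B|$. We shift the responses so that this mean is zero. The \emph{equal split} is the event that $N_{j,n}/n\to1/b$ for all $j\in B$. Define
\begin{equation}\label{eq:J}
 a_n=nc_n^2,\qquad w_n=c_n\,\psi^{-1}\bigl(\log(a_n\vee e)\bigr),\qquad
 J=\sum_{n\ge1}\frac{\varepsilon_n}{\sqrt{E_n}}\,\sup_{i\ge n}w_i\in(0,\infty].
\end{equation}
Roughly, $w_n$ is the order of the largest deficit from which a lagging treatment can recover without forced assignments. We say that the cooling is \emph{slow} if
\begin{equation}\label{eq:S}\tag{S}
 \sum_{n\ge1}n^{-1}e^{-\eta a_n}<\infty\qquad\text{for every }\eta>0 .
\end{equation}
Monotonicity of $c_n$ gives $a_{2^{i+1}}/2\le a_n\le2a_{2^i}$ for $2^i\le n\le2^{i+1}$. Hence \eqref{eq:S} holds if and only if $\sum_i\exp(-\eta a_{2^i})<\infty$ for every $\eta>0$. In particular, it implies $a_n\to\infty$ and $w_n/c_n\to\infty$. It holds when $a_n/\log\log n\to\infty$ and fails when $a_n=O(\log\log n)$.

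Put $M_t=\max_j\hth_{j,t}$, and call the first treatment attaining this maximum the \emph{leader}. By Assumption \ref{ass:pi}(a), the leader is assigned with probability at least $1/k$. After enlarging $K$ to absorb the factor $1-\varepsilon_1$, we also have
\begin{equation}\label{eq:bounds}
 K^{-1}e^{-K\psi(g_{j,t})}\le p_{j,t}\le\frac{\varepsilon_{t+1}}{k}+e^{-\psi(g_{j,t})},
 \qquad g_{j,t}=\frac{M_t-\hth_{j,t}}{c_t}.
\end{equation}
The last term bounds the probability of an unforced assignment to $j$. With $\kappa=K^{-1}e^{-K\psi(2)}$,
\begin{equation}\label{eq:kappa}
 p_{j,t}\ge\kappa\qquad\text{whenever }M_t\le c_t\text{ and }\hth_{j,t}\ge-c_t .
\end{equation}

Three known results will be used repeatedly.

\begin{proposition*}[Sums of adapted indicators]
Let $I_t\in\{0,1\}$ be $\F_{t+1}$-measurable, and let $q_t=\Exp(I_t\mid\F_t)$. Then $\sum_{t<n}I_t=(1+o(1))\sum_{t<n}q_t+O(1)$ almost surely. For sums over a fixed finite range and $s>0$, we have $\Prob(\sum I_t\le s/2,\ \sum q_t\ge s)\le e^{-s/8}$. See \citet[Section 12.15]{Williams} and \citet{Freedman}.
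\end{proposition*}

\begin{proposition*}[A case of the Kochen--Stone lemma]
Let $D_1,D_2,\ldots$ be independent events with $\sum_i\Prob(D_i)=\infty$. If $\Prob(H_i\cap D_i)\ge p\,\Prob(D_i)$ for all $i$, then $H_i\cap D_i$ occurs infinitely often with probability at least $p^2$ \citep{KS}.
\end{proposition*}

\begin{proposition*}[Strong approximation]
On an enlarged probability space there are independent standard Brownian motions $W_j$ with $S_{j,m}=\sigma_jW_j(m)+o(m^{1/r})$ almost surely \citep{Major}. Hence, for $j\in B$ and the standard Brownian motion $\Wt_j(t)=tW_j(1/t)$,
\begin{equation}\label{eq:approx}
 \Xb_{j,m}=\sigma_j\Wt_j(1/m)+o(m^{1/r-1})\qquad\text{almost surely.}
\end{equation}
\end{proposition*}

\section{Limiting Allocation Proportions}\label{sec:prop}

We begin with a deterministic estimate. It says that deficits well beyond $w_t$ attract few unforced assignments.

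\begin{lemma}[Sums of tail probabilities]\label{lem:tail}
There is $\lambda_0\ge4$, depending only on $\psi$, such that for all $x>0$ and $\lambda\ge\lambda_0$,
\[
 \sum_{t:\ c_t\le w_t\le2x}\exp\{-\psi(\lambda x/c_t-1)\}\le x^{-2}\lambda^{-6}.
\]
\end{lemma}

\begin{proof}
For $t$ in the sum, put $y=2x/c_t$ and $a=a_t\vee e$. Then $y\ge w_t/c_t\ge1$, so $\psi(y)\ge\log a$ and, by convexity, $\psi(y)\ge y\psi(1)$. Since $tx^2=a_ty^2/4$,
\[
 \log(e+tx^2)\le\log(2ay^2)\le\psi(y)+2y\le C\psi(y),\qquad C=1+2/\psi(1).
\]
For $\lambda\ge4$ we have $\lambda x/c_t-1\ge\lambda y/4$ and $\psi(\lambda y/4)\ge\lambda\psi(y)/4$. The sum is therefore at most
\[
 \sum_{t\ge1}(e+tx^2)^{-\lambda/(4C)}\le x^{-2}\int_e^\infty v^{-\lambda/(4C)}\,dv .
\]
The integral decays exponentially as $\lambda\to\infty$.
\end{proof}

The next lemma extends Theorem 4.5 of \citet{KDB} to the present rule, by their argument.

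\begin{lemma}[Exposure to inferior treatments]\label{lem:inferior}
Almost surely, each treatment receives $(1+o(1))E_n/k$ forced assignments up to stage $n$, all sample means are consistent, and $N_{j,n}=o(n)$ for $j\notin B$. If \eqref{eq:S} holds and $w_n\to0$, then $N_{j,n}\sim E_n/k$ almost surely for $j\notin B$.
\end{lemma}

\begin{proof}
The first claim is the strong law for adapted indicators. All counts thus diverge, which gives consistency. For $j\notin B$ and $d=|\theta_j|/2$, we eventually have $g_{j,t}\ge d/c_t$. So $p_{j,t}\to0$ by \eqref{eq:bounds}, and $N_{j,n}=o(n)$. Under the additional hypotheses, Lemma \ref{lem:tail} with $\lambda=\lambda_0$ and $x=d/\lambda_0$ gives $\sum_te^{-\psi(d/c_t)}<\infty$. Treatment $j$ then receives only finitely many unforced assignments.
\end{proof}

\subsection{Fast cooling}

\begin{theorem}[No equal split under fast cooling]\label{thm:fast}
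If $b\ge2$ and \eqref{eq:S} fails, then the equal split has probability zero.
\end{theorem}

\begin{proof}
Suppose $1,2\in B$. Put $\tilde a_i=a_{2^i}\vee1$, and choose $\eta>0$ with $\sum_i\exp(-8k\eta^2\tilde a_i)=\infty$. For $n=2^i$ and $s=n/(4k)$, define
\begin{align*}
 D_i&=\bigl\{W_1(t)-W_1(s)\ge\eta\sqrt{\tilde a_in}\ \text{ and }\ W_2(t)-W_2(s)\le0\ \text{ for all }t\in[2s,2n]\bigr\},\\
 H_i&=\{W_1(s)\ge0\ge W_2(s)\}.
\end{align*}
The event $D_i$ occurs if its two inequalities hold at $t=2s$ with a margin of $\sqrt n$, and neither process moves by more than $\sqrt n$ from its value at $2s$ before time $2n$. Hence, with positive constants $C_1,C_2$ depending only on $k$,
\[
 \Prob(D_i)\ge C_1\Phi\bigl(-2\sqrt k\,(\eta\sqrt{\tilde a_i}+1)\bigr)\ge C_2\exp(-8k\eta^2\tilde a_i).
\]
Take an integer $d$ with $2^d\ge8k$. Along each residue class modulo $d$ the intervals $[s,2n]$ do not overlap, so the $D_i$ are independent. Along at least one class their probabilities have a divergent sum. Also, $H_i$ is independent of $D_i$ and has probability $1/4$. By the Kochen--Stone lemma, with positive probability there are infinitely many $i$ such that $W_1\ge\eta\sqrt{\tilde a_in}$ and $W_2\le0$ throughout $[n/(2k),2n]$. This is a tail event of $(W_1,W_2)$, so it has probability one.

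Put $\eta'=\sigma_1\eta/4$. Since $\sqrt{\tilde a_i/n}\ge c_n\vee n^{-1/2}$, the strong approximation shows that, almost surely, for infinitely many $n$,
\[
 \Xb_{1,m}-\Xb_{2,m'}\ge\eta'c_n\qquad\text{for all }m,m'\in[n/(2k),2n].
\]
On the equal split, $N_{1,t}$ and $N_{2,t}$ lie in this range for all $t\in[n,2n]$ once $n$ is large. As $c_t\le c_n$, Assumption \ref{ass:pi}(a) then gives $p_{2,t}\le\varepsilon_{t+1}+e^{-\psi(\eta')}p_{1,t}$ for these $t$. Thus, along an infinite sequence of $n$,
\[
 N_{2,2n}-N_{2,n}\le e^{-\psi(\eta')}(N_{1,2n}-N_{1,n})+o(n).
\]
On the equal split both increments are $n/b+o(n)$, which is a contradiction.
\end{proof}

\subsection{Slow cooling}

We shall need to replace the initial sample by a \emph{pilot}, meaning any deterministic finite sequence of assignments that includes every treatment. Rule \eqref{eq:rule} is applied from the end of the pilot onwards.

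\begin{lemma}[Persistence of a linear share]\label{lem:persist}
Assume \eqref{eq:S}. For every $\delta>0$ and $j\in B$,
\begin{equation}\label{eq:small}
 c_n^{-1}\sup_{m\ge\delta n}|\Xb_{j,m}|\to0\qquad\text{almost surely.}
\end{equation}
Moreover, there is $\delta_0\in(0,1/(2k)]$ with the following property. For each $\delta\in(0,\delta_0]$ there are events $\Omega_n(\delta)$, increasing in $n$, whose probabilities tend to one uniformly over pilots of length at most $n$, and on which
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\#\{t\in[s,2s):M_t>c_t\}\le k(k+1)\delta s$ for every integer $s\ge n$;
\item if $j\in B$ and $N_{j,n}\ge\delta n$, then $N_{j,t}\ge\delta t/2$ and $M_t\ge-c_t$ for all $t\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta>0$, the probability that $|\Wt_j|$ exceeds $\eta c_{2^i}$ somewhere on $[0,2^{1-i}/\delta]$ is at most $2\exp(-\eta^2\delta a_{2^i}/4)$. This is summable in $i$. For $2^{i-1}<n\le2^i$ we have $c_n\ge c_{2^i}$, and the error in \eqref{eq:approx} is $o(n^{-1/2})=o(c_n)$ uniformly in $m\ge\delta n$. This proves \eqref{eq:small}.

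Let $\Omega_n(\delta)$ be the event that the following hold for every integer $s\ge n$.
\begin{itemize}
\item For all $m\ge\delta s/2$, we have $|\Xb_{j,m}|\le c_s$ if $j\in B$, and $\Xb_{j,m}<0$ if $j\notin B$.
\item For each of the $k+1$ sequences $\ind\{A_{t+1}=j\}$ and $\ind\{M_t>c_t,\ A_{t+1}\text{ is the leader at stage }t\}$, the sum over $t\in[s,2s)$ is within $\delta s$ of the sum of its conditional probabilities.
\end{itemize}
The first condition involves only the streams. By Azuma's inequality, the second fails at a given $s$ with probability at most $2(k+1)e^{-\delta^2s/2}$, whatever the pilot. So $\Prob\{\Omega_n(\delta)\}\to1$ uniformly.

Work on $\Omega_n(\delta)$, with $s\ge n$. If $t\in[s,2s)$ and $M_t>c_t$, then the leader has count below $\delta t/2<\delta s$. At most $k\delta s$ assignments can go to treatments whose current count is below $\delta s$. Since the leader is assigned with probability at least $1/k$, the second condition gives (i).

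Suppose that $j\in B$ and $N_{j,s}\ge\delta s$. For $t\in[s,2s)$ we have $N_{j,t}\ge\delta t/2$, and so $M_t\ge\hth_{j,t}\ge-c_t$. By (i) and \eqref{eq:kappa},
\[
 N_{j,2s}\ge\kappa\{1-k(k+1)\delta\}s-\delta s\ge2\delta s,
\]
provided $\delta_0$ is small enough. Induction over $s=n,2n,4n,\ldots$ gives (ii).
\end{proof}

\begin{theorem}[Equal shares on a random subset]\label{thm:subset}
Assume \eqref{eq:S}. Almost surely there is a nonempty set $B_\infty\subseteq B$ such that
\[
 \frac{N_{j,n}}{n}\to\frac{\ind\{j\in B_\infty\}}{|B_\infty|},\qquad j=1,\ldots,k .
\]
In addition, almost surely the set $\{t:M_t>c_t\}$ has density zero, and $M_t\ge-c_t$ for all large $t$.
\end{theorem}

\begin{proof}
Almost surely, for each rational $\delta\in(0,\delta_0]$, the event $\Omega_n(\delta)$ holds for all large $n$. Lemma \ref{lem:persist}(i) gives the density statement. Let $B_\infty=\{j:\limsup_nN_{j,n}/n>0\}$. This set is nonempty, and it lies in $B$ by Lemma \ref{lem:inferior}. By Lemma \ref{lem:persist}(ii), $M_t\ge-c_t$ eventually, and $\liminf_nN_{j,n}/n>0$ for $j\in B_\infty$. For such $j$, \eqref{eq:small} gives $\hth_{j,n}/c_n\to0$. Assumption \ref{ass:pi}(c) now yields $p_{i,n}-p_{j,n}\to0$ for $i,j\in B_\infty$, and hence $N_{i,n}-N_{j,n}=o(n)$. All other counts are $o(n)$.
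\end{proof}

We call a treatment in $B\setminus B_\infty$ \emph{starved}. It remains to decide whether starvation can occur.

\section{The Divergence Criterion for an Equal Split}\label{sec:div}

It is convenient to index time by the size of $w_n$. For integers $l\ge0$, put
\[
 x_l=2^{-l},\qquad \nu_l=\sup\{n:w_n>x_l\},
\]
with $\sup\emptyset=0$ and $E_0=0$.

\begin{lemma}[Dyadic form of the series]\label{lem:dyadic}
We have $J<\infty$ if and only if $w_n\to0$ and $\sum_lx_l\sqrt{E_{\nu_l}}<\infty$.
\end{lemma}

\begin{proof}
The ratio of $\varepsilon_n/\sqrt{E_n}$ to $\sqrt{E_n}-\sqrt{E_{n-1}}$ lies in $[1,2]$. Since $E_n\to\infty$, it follows that $J=\infty$ unless $w_n\to0$. If $w_n\to0$, then for large $n$ the ratio of $\sum_lx_l\ind\{n\le\nu_l\}$ to $\sup_{i\ge n}w_i$ also lies in $[1,2]$. Multiply by $\sqrt{E_n}-\sqrt{E_{n-1}}$, sum over $n$, and interchange the sums.
\end{proof}

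The argument has two parts. A lagging treatment recovers if its stream stays above a certain curve, and the stream does so infinitely often when the series diverges. The curve is built from
\[
 \varphi(x,m)=\min\{x,(x/m)^{1/3}\},
\]
which is increasing in $x$.

\begin{lemma}[Recovery of a lagging treatment]\label{lem:recover}
Assume \eqref{eq:S}, and let $j\in B$ and $\gamma_0=1/(4K)$. Then $j\in B_\infty$ almost surely on the event that, for infinitely many $n$,
\begin{equation}\label{eq:curve}
 \Xb_{j,m}\ge-\gamma_0\,\varphi(w_n,m)\qquad\text{for all }m\ge N_{j,\lceil n/4\rceil}.
\end{equation}
\end{lemma}

\begin{proof}
Put $s_n=n/(5K\sqrt{a_n})$, so that $s_n\ge\sqrt n/(5Kc_1)$. By the exponential bound for adapted indicators and the Borel--Cantelli lemma, almost surely, for all large $n$,
\begin{equation}\label{eq:imp}
 \sum_{n/4\le t<n/2}p_{j,t}\ge s_n\quad\Longrightarrow\quad N_{j,\lceil n/2\rceil}\ge s_n/2 .
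\end{equation}
Let $u_n=w_n/c_n$. Then $u_n\to\infty$, and for large $n$ we have $\psi(u_n)=\log a_n$ and $u_n\le(\log a_n)/\psi(1)$.

Take a large $n$ satisfying \eqref{eq:curve}. By Theorem \ref{thm:subset}, at least $n/5$ stages $t\in[n/4,n/2)$ have $M_t\le c_t$. At each of them $g_{j,t}\le1+\gamma_0u_n\le2\gamma_0u_n$. Convexity gives $\psi(2\gamma_0u_n)\le2\gamma_0\log a_n$, so $p_{j,t}\ge K^{-1}a_n^{-1/2}$ by \eqref{eq:bounds}. Thus \eqref{eq:imp} applies. For $m\ge s_n/2$,
\[
 \varphi(w_n,m)^3\le\frac{2w_n}{s_n}=c_n^3\,\frac{10Ku_n}{\sqrt{a_n}}\le c_n^3 .
\]
Hence $\hth_{j,t}\ge-c_n\ge-c_t$ for all $t\in[n/2,n)$. By \eqref{eq:kappa}, $p_{j,t}\ge\kappa$ at all but $o(n)$ of these stages, and so $N_{j,n}\ge\kappa n/2-o(n)$. This happens for infinitely many $n$, whence $j\in B_\infty$.
\end{proof}

\begin{lemma}[A test of Hirsch type]\label{lem:hirsch}
Let $j\in B$ and $\gamma>0$. Let $y_l\to\infty$ be positive numbers with $\sum_lx_l\sqrt{y_l}=\infty$. Almost surely, for infinitely many $l$,
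\[
 \Xb_{j,m}\ge-\gamma\,\varphi(x_l,m)\qquad\text{for all }m\ge y_l .
\]
\end{lemma}

\begin{proof}
Write $\Wt=\Wt_j$ and $\gamma'=\gamma/\sigma_j$. We first show that, almost surely, for infinitely many $l$,
\begin{equation}\label{eq:bm}
 \Wt(t)\ge-\gamma'\min\{x_l,(x_lt)^{1/3}\}\qquad\text{for all }t\le1/y_l .
\end{equation}
Let $T_l$ be the first time that $\Wt$ hits $-\gamma'x_l$, and define
\[
 D_l=\{T_l-T_{l+1}\ge1/y_l\},\qquad
 H_l=\{\Wt(t)>-\tfrac12\gamma'(x_lt)^{1/3}\text{ for }0<t\le x_l^2\}.
\]
The $D_l$ are independent by the strong Markov property. The reflection principle gives $\Prob(D_l)=2\Phi(\gamma'x_{l+1}\sqrt{y_l})-1$, so $\sum_l\Prob(D_l)=\infty$.

By scaling, $\Prob(H_l)=\Prob(H_0)$. This probability is positive. Indeed, $\Wt(t)=o(t^{1/3})$ as $t\downarrow0$, so for small $s$ there is positive probability that the inequality in $H_0$ holds on $(0,s]$ and $\Wt(s)\ge0$. With positive probability, $\Wt(t)-\Wt(s)$ then stays above $-\gamma's^{1/3}/2$ on $[s,1]$.

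On $H_l$ we have $T_{l+1}>x_l^2$. Thus $H_l$ is determined by the path up to $T_{l+1}$, and is independent of $D_l$. On $H_l\cap D_l$ we have $T_l\ge1/y_l$, and \eqref{eq:bm} follows because the minimum there equals $x_l$ for $t\ge x_l^2$. By the Kochen--Stone lemma, \eqref{eq:bm} holds infinitely often with positive probability. Since $1/y_l\to0$, Blumenthal's zero--one law makes this probability one.

As $r>2$, the function $t^{1-1/r}$ has a square-integrable derivative on $[0,1]$. By the Cameron--Martin theorem, the same almost sure statement holds for $\Wt(t)-t^{1-1/r}$. Finally, \eqref{eq:approx} gives $\Xb_{j,m}\ge\sigma_j\{\Wt(1/m)-m^{1/r-1}\}$ for all large $m$.
\end{proof}

\begin{theorem}[Almost sure equal split]\label{thm:div}
If \eqref{eq:S} holds and $J=\infty$, then $B_\infty=B$ almost surely.
\end{theorem}

\begin{proof}
For all large $l$ we can choose integers $n_l\to\infty$ with $w_{n_l}>x_l$ and $\sum_lx_l\sqrt{E_{n_l}}=\infty$. If $w_n\to0$, take $n_l=\nu_l$ and use Lemma \ref{lem:dyadic}. Otherwise, take any $n_l$ with $w_{n_l}>x_l$ and $E_{n_l}\ge4^l$.

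Fix $j\in B$. Since $\varepsilon_n$ is nonincreasing, $E_{\lceil n/4\rceil}\ge E_n/4$. By Lemma \ref{lem:inferior}, $N_{j,\lceil n/4\rceil}\ge E_n/(5k)$ for all large $n$. Lemma \ref{lem:hirsch}, with $y_l=E_{n_l}/(5k)$ and $\gamma=\gamma_0$, shows that \eqref{eq:curve} holds at $n=n_l$ for infinitely many $l$. Lemma \ref{lem:recover} completes the proof.
\end{proof}

\section{The Summability Criterion for Starvation}\label{sec:sum}

Suppose now that \eqref{eq:S} holds and $J<\infty$. Then the $\nu_l$ are finite and tend to infinity, and
\[
 J_L:=\sum_{l\ge L}x_l\sqrt{E_{\nu_l}}\to0\qquad(L\to\infty).
\]
Each large $t$ has a \emph{level} $l(t)$, defined by $\nu_{l(t)-1}<t\le\nu_{l(t)}$. We have $l(t)\to\infty$, and $c_t\le w_t\le2x_{l(t)}$ for large $t$. For $j\in B$, let
\[
 \mathcal E_j=\Bigl\{\sum_lx_l^2N_{j,\nu_l+1}<\infty\Bigr\}.
\]
On $\mathcal E_j$ we have $N_{j,t}=o(x_{l(t)}^{-2})$, while $x_{l(t)}^{-2}\le4/c_t^2=4t/a_t$. So $\mathcal E_j$ implies that treatment $j$ is starved.

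The next proposition bounds the chance that a lagging treatment escapes. Its count can be large only if its sum of responses has had room to fluctuate. That sum is a martingale, so its fluctuations are controlled by its negative part. The negative part is in turn limited by the rule, which nearly stops sampling a treatment that has fallen far behind.

\begin{proposition}[Probability of escape]\label{prop:starve}
Assume \eqref{eq:S} and $J<\infty$. Fix $j\in B$, and write $N_t=N_{j,t}$ and $U_t=S_{j,N_t}$. There are constants $C$ and $n_*$ such that, for every $n\ge n_*$ and every pilot of length at most $n$,
\begin{equation}\label{eq:escape}
 \Prob\bigl(\mathcal E_j^c\cap\{M_t\ge-c_t\text{ for all }t\ge n\}\bigm|\F_n\bigr)
 \le C\bigl\{x_{l(n)}(\sqrt{N_n}+U_n^+)+J_{l(n)}\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
All probabilities and expectations in this proof are conditional on $\F_n$. Let $\delta\le\lambda_0^{-3}$ be a power of $1/4$, to be fixed in Step 4. The constants $C_1,C_2,C_3$ below do not depend on $\delta$. Put $L=l(n)$ and $h_l=\delta x_l^{-2}$, and take $n$ so large that $h_L$ is an integer. We may assume $N_n\le h_L$, since otherwise \eqref{eq:escape} holds with $C=\delta^{-1/2}$. For $l\ge L$, define
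\[
 \zeta=\inf\{t\ge n:M_t<-c_t\text{ or }N_t\ge h_{l(t)}\},\qquad
 \tau_l=\zeta\wedge(\nu_l+1),\qquad Y_l=N_{\tau_l}.
\]
The count moves by unit steps, so $1\le Y_l\le h_l$. Hence
\[
 f_l:=\sup_{s>0}\,s^{-1/2}\,\Exp(Y_l\wedge s)
\]
is finite. We derive a linear inequality for the $f_l$.

\emph{Step 1: the count is controlled by the negative part.} The process $U_{t\wedge\tau_l}-U_n$, $t\ge n$, is a martingale with mean zero and a bounded time horizon. Let $\Sigma=\sum_{n\le t<\tau_l}(U_{t+1}-U_t)^2$. The weak-type inequality for the square function \citep[Theorem 3.1]{Burkholder} states that
\[
 \Prob(\Sigma>v)\le3v^{-1/2}\,\Exp|U_{\tau_l}-U_n|=6v^{-1/2}\,\Exp(U_{\tau_l}-U_n)^-,\qquad v>0 .
\]
Let $s\ge1$. Wald's identity, applied to the truncated squares of the first $\lceil s\rceil$ new responses, gives
\[
 \Exp(X_{j,1}^2\wedge1)\;\Exp\{(Y_l-N_n)\wedge\lceil s\rceil\}\le\Exp(\Sigma\wedge2s)\le12\sqrt{2s}\;\Exp(U_{\tau_l}-U_n)^-,
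\]
where the first factor on the left is an unconditional moment. Also $N_n\wedge s\le\sqrt{sN_n}$, and values $s<1$ contribute at most $1$ to $f_l$. Therefore
\begin{equation}\label{eq:step1}
 f_l\le\sqrt{N_n}+C_1\Exp(U_{\tau_l}-U_n)^-.
\end{equation}

\emph{Step 2: three quantities that are small relative to $f_l$.} We have $\Prob(Y_l\ge s)\le f_ls^{-1/2}$ and $Y_l\le h_l$. Thus $\Exp Y_l^{2/3}\le4h_l^{1/6}f_l$, and the definition of $f_l$ gives $\Exp Y_l\le h_l^{1/2}f_l$. That is,
\begin{equation}\label{eq:step2}
 \Exp(x_l^{1/3}Y_l^{2/3})\le4\delta^{1/6}f_l,\qquad \Exp(x_lY_l)\le\delta^{1/2}f_l .
\end{equation}
Let $O_l$ be the largest value of $|U_{t+1}-U_t|$ over $n\le t<\tau_l$, or zero if there is none. Let $\mu_r$ be the $r$th absolute moment of a response to treatment $j$. A union bound over the new responses with index at most $y^r$ gives
\[
 \Prob(O_l>y)\le\Prob(Y_l\ge y^r)+\Exp(Y_l\wedge y^r)\,\mu_ry^{-r}\le(1+\mu_r)f_l\,y^{-r/2}.
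\]
Since $r>2$, there is a constant $y_\delta$ such that
\begin{equation}\label{eq:over}
 \Exp O_l\le y_\delta+\delta^{1/6}f_l .
\end{equation}

\emph{Step 3: the negative part is controlled by the rule.} Call a stage $t$ \emph{deep} if $U_t<-x_{l(t)}^{1/3}N_t^{2/3}$. Define the martingale
\[
 V_t=\sum_{n\le s<t}(U_{s+1}-U_s)\ind\{s\text{ is deep}\},\qquad\text{and put}\quad V_l^*=\max_{n\le t\le\tau_l}|V_t| .
\]
A stage $t\in[n,\tau_l)$ has a level $i\in[L,l]$ and satisfies $t<\tau_i$, so that $N_t\le Y_i$. If all such stages are deep, then $U_{\tau_l}-U_n=V_{\tau_l}$. Otherwise, let $t_0$ be the last one that is not deep, and write
\[
 U_{\tau_l}=U_{t_0}+(U_{t_0+1}-U_{t_0})+(V_{\tau_l}-V_{t_0+1}).
\]
In both cases
\begin{equation}\label{eq:path}
 (U_{\tau_l}-U_n)^-\le U_n^++\sum_{i=L}^lx_i^{1/3}Y_i^{2/3}+O_l+2V_l^* .
\end{equation}
At a deep stage $t<\tau_l$ of level $i$, we have $M_t\ge-c_t$ and $\hth_{j,t}<-\lambda x_i$, where $\lambda=(x_i^2Y_i)^{-1/3}\ge\lambda_0$. So $g_{j,t}\ge\lambda x_i/c_t-1$. Lemma \ref{lem:tail}, applied on each sample path, shows that the sum of $e^{-\psi(g_{j,t})}$ over these stages is at most $x_i^2Y_i^2$. By \eqref{eq:bounds}, the predictable quadratic variation of $V$ satisfies
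\[
 \langle V\rangle_{\tau_l}=\sigma_j^2\sum_{n\le t<\tau_l}p_{j,t}\ind\{t\text{ is deep}\}
 \le\sigma_j^2\Bigl(E_{\nu_l}+\sum_{i=L}^lx_i^2Y_i^2\Bigr).
\]
The inequality of \citet{Lenglart} gives $\Exp V_l^*\le3\Exp\langle V\rangle_{\tau_l}^{1/2}$. Together with \eqref{eq:step2}, this yields
\begin{equation}\label{eq:V}
 \Exp V_l^*\le C_2\Bigl(\sqrt{E_{\nu_l}}+\delta^{1/2}\sum_{i=L}^lf_i\Bigr).
\end{equation}

\emph{Step 4: closing the inequality.} Combining \eqref{eq:step1}--\eqref{eq:V} and using $N_n\ge1$, we obtain
\[
 f_l\le C_\delta\bigl(\sqrt{N_n}+U_n^++\sqrt{E_{\nu_l}}\bigr)+C_3\delta^{1/6}\sum_{i=L}^lf_i,\qquad l\ge L .
\]
Fix $\delta$ so that $C_3\delta^{1/6}\le1/4$. Multiply by $x_l$ and sum over $L\le l\le L'$. Since $\sum_{l\ge i}x_l=2x_i$, the last term contributes at most half of the finite sum on the left. Absorbing it and letting $L'\to\infty$, we find from \eqref{eq:step2} that
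\[
 \Exp\sum_{l\ge L}x_l^2Y_l\le\sum_{l\ge L}x_lf_l\le4C_\delta\bigl\{x_L(\sqrt{N_n}+U_n^+)+J_L\bigr\}.
\]
Suppose that $M_t\ge-c_t$ for all $t\ge n$ and that $\sum_{l\ge L}x_l^2Y_l<\delta$. Then $\zeta=\infty$, for otherwise the term with $l=l(\zeta)$ would be at least $\delta$. Hence $Y_l=N_{\nu_l+1}$ for all $l\ge L$, and $\mathcal E_j$ occurs. Markov's inequality now gives \eqref{eq:escape}.
\end{proof}

\begin{theorem}[Every pattern of starvation occurs]\label{thm:sum}
If \eqref{eq:S} holds and $J<\infty$, then $\Prob(B_\infty=B')>0$ for every nonempty $B'\subseteq B$.
\end{theorem}

\begin{proof}
Consider the pilot of length $n$ that takes the initial sample and then cycles through $B'$. In the original design, there is positive probability that assignments $km_0+1,\ldots,n$ are all forced and follow this pattern. That event is independent of the streams and of later randomization, so conditioning on it produces the design with this pilot. It is therefore enough to show that, with this pilot, $\Prob(B_\infty=B')\to1$ as $n\to\infty$.

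For large $n$, each $i\in B'$ has $N_{i,n}\ge n/(2k)\ge\delta_0n$. By Lemma \ref{lem:persist}, the event $\Omega_n(\delta_0)$ has probability tending to one, and on it $B'\subseteq B_\infty$ and $M_t\ge-c_t$ for all $t\ge n$. Each $j\in B\setminus B'$ has $N_{j,n}=m_0$. Taking expectations in \eqref{eq:escape} gives
\[
 \Prob\bigl(\Omega_n(\delta_0)\cap\{j\in B_\infty\}\bigr)\le C\bigl\{x_{l(n)}(1+\sigma_j)\sqrt{m_0}+J_{l(n)}\bigr\}\to0 .\qedhere
\]
\end{proof}

\subsection{Classification according to the two schedules}

\begin{theorem}[Three regimes at a tie]\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:pi} hold, and let $b\ge2$. The probability of the equal split is
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item zero, if \eqref{eq:S} fails;
\item strictly between zero and one, if \eqref{eq:S} holds and $J<\infty$;
\item one, if \eqref{eq:S} holds and $J=\infty$.
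\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:fast}. Under \eqref{eq:S}, Theorem \ref{thm:subset} identifies the equal split with $\{B_\infty=B\}$. Theorems \ref{thm:sum} and \ref{thm:div} then give (ii) and (iii).
\end{proof}

\begin{remark}[Relation to the sample-path hypothesis]
The regime depends only on $\psi$ and the two schedules, and not on the response distributions or the initial sample size. For the guarded rule, the hypothesis of \citet{KDB} that all contrasts within $B$ are $o(c_n)$ almost surely holds exactly in regime (iii). It holds there by \eqref{eq:small}. Conversely, it implies the equal split by Assumption \ref{ass:pi}(c) and Lemma \ref{lem:inferior}.
\end{remark}

\begin{corollary}[The least exposure under polynomial cooling]\label{cor:poly}
Let $c_n\asymp n^{-\rho}$ with $0<\rho<1/2$. Put $s_*=3$ for the probit product-score rule and $s_*=4$ for softmax.
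\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $b\ge2$ and $\varepsilon_n\asymp n^{-\beta}(\log n)^{-s}$, with $0<\beta<1$ and $s\in\R$. The equal split is almost sure if and only if either $2\rho+\beta<1$, or $2\rho+\beta=1$ and $s\le s_*$. In the boundary case $2\rho+\beta=1$, $s=s_*$, each inferior count is almost surely of order $n^{2\rho}(\log n)^{-s_*}$.
\item Let $(\varepsilon_n)$ be any schedule that gives an almost sure equal split at some configuration with $b\ge2$. Then, at every configuration, each inferior treatment $j$ satisfies
\[
 \limsup_{n\to\infty}\frac{(\log n)^s\,N_{j,n}}{n^{2\rho}}=\infty\qquad\text{almost surely, for every }s>s_* .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:S} holds. We have $\psi(x)\sim x^2/2$ for the probit link and $\psi(x)=x$ for softmax. In both cases $\sup_{i\ge n}w_i\asymp n^{-\rho}(\log n)^{s_*/2-1}$. Lemma \ref{lem:inferior} thus gives $N_{j,n}\sim E_n/k$ for inferior $j$. In (i), $E_n\asymp n^{1-\beta}(\log n)^{-s}$, so the terms of $J$ are of order
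\[
 n^{-(1+2\rho+\beta)/2}(\log n)^{(s_*-s)/2-1},
\]
and Theorem \ref{thm:main} applies. For (ii), suppose that $E_n=O(n^{2\rho}(\log n)^{-s})$ for some $s>s_*$. The terms of $J$ with $2^i<n\le2^{i+1}$ sum to at most $2\sqrt{E_{2^{i+1}}}\,\sup_{n\ge2^i}w_n=O(i^{(s_*-s)/2-1})$. Hence $J<\infty$, contrary to Theorem \ref{thm:main}.
\end{proof}

For the exploration rate $\varepsilon_n\asymp n^{-1/2}$ used as an example by \citet{KDB}, the almost sure equal split thus survives up to $\rho=1/4$ and no further. The symmetry argument would have suggested $\rho<1/2$. In the opposite direction, slow cooling removes any lower bound on the rate of exposure. Arbitrarily slow almost sure growth was obtained by \citet{CK}, and the point of the next result is that it is compatible with the equal split.

\begin{corollary}[Equal split with arbitrarily slow exposure]\label{cor:slow}
Let $g(n)\to\infty$. There are schedules, depending only on $g$ and $\psi$, that satisfy \eqref{eq:S} and $J=\infty$, and for which $\sum_{j\notin B}N_{j,n}\le g(n)$ for all large $n$, almost surely, at every configuration.
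\end{corollary}

\begin{proof}
Choose integers $0=n_0<n_1<\cdots$, with strictly increasing gaps of at least $2$, such that $g(n)\wedge\log n\ge i+1$ for $n\ge n_i$ and $i\ge1$. Put $\varepsilon_n=1/(n_{i+1}-n_i)$ for $n_i<n\le n_{i+1}$. Then $E_n\to\infty$, and $E_n\le g(n)\wedge\log n$ for $n>n_1$. Take
\[
 c_n=\frac{1}{\sqrt{E_n}\;\psi^{-1}(\log(n+1))}.
\]
Since $\psi^{-1}$ grows at most linearly, $\log a_n\sim\log n$, and \eqref{eq:S} holds. Concavity of $\psi^{-1}$ gives $w_n\sim E_n^{-1/2}\to0$. The series $\sum_n\varepsilon_n/E_n$ diverges, so $J=\infty$. By Lemma \ref{lem:inferior}, the total inferior count is $(1-b/k+o(1))E_n$.
\end{proof}

\section{Inference after Allocation at a Tie}\label{sec:inf}

In regime (ii), the count of a best treatment has no deterministic equivalent, so the random-index central limit theorem of \citet{Anscombe} does not apply. We now find the limit that replaces it. For a standard Brownian motion $W$, put
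\[
 \Gamma(u)=\int_0^u\ind\{W(v)<0\}\,dv,\qquad T=\inf\{u:\Gamma(u)>1\}.
\]
By scaling and L\'evy's arcsine law, $\Prob(1/T\le y)=\Prob\{\Gamma(1)\le y\}=(2/\pi)\arcsin\sqrt y$ for $0<y\le1$. In particular, $T>1$ almost surely. The variable $-W(T)$ is distributed as the absolute value of a standard normal variable \citep[Section 6.3]{KaratzasShreve}.

\begin{theorem}[Arcsine law for a starved treatment]\label{thm:arcsine}
Assume $b\ge2$, \eqref{eq:S}, $J<\infty$, and $\inf_nc_{2n}/c_n>0$. For $j\in B$, conditionally on $j\notin B_\infty$,
\[
 \left(\frac{E_n}{kN_{j,n}},\ \frac{\sqrt{N_{j,n}}\,(\hth_{j,n}-\theta_j)}{\sigma_j}\right)\dto\left(\frac1T,\ \frac{W(T)}{\sqrt T}\right).
\]
Thus the fraction of its patients that a starved treatment owes to forced exploration is asymptotically arcsine distributed, and its mean is underestimated with probability tending to one.
\end{theorem}

\begin{proof}
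We keep the notation of Proposition \ref{prop:starve}. The claims in Steps 1 and 2 hold almost surely on $\{j\notin B_\infty\}$.

\emph{Step 1: the event $\mathcal E_j$ occurs.} At a stage with $U_t\ge0$ and $M_t\le c_t$, we have $p_{j,t}\ge\kappa$. Since $N_t=o(t)$, Theorem \ref{thm:subset} shows that $\{t:U_t\ge0\}$ has density zero.

The hypothesis on $c_{2n}/c_n$ and the concavity of $\psi^{-1}$ give $\gamma_1\in(0,1)$ with $w_{8n}\ge\gamma_1w_n$ for large $n$. Hence $\varphi(w_{8\nu_l},m)\ge\gamma_1\varphi(x_l,m)$ for large $l$. Suppose that $N_{2\nu_l}\ge\eta4^l$ for all large $l$, for some rational $\eta>0$. Lemma \ref{lem:hirsch}, with $y_l=\eta4^l$ and $\gamma=\gamma_0\gamma_1$, then gives \eqref{eq:curve} at $n=8\nu_l$ infinitely often. This contradicts Lemma \ref{lem:recover}. Therefore $\liminf_lx_l^2N_{2\nu_l}=0$.

For each large $l$, some $n\in(\nu_l,2\nu_l]$ has $U_n<0$, and this $n$ has $l(n)>l$. So the right side of \eqref{eq:escape} has lower limit zero. Moreover, $\Prob(M_t<-c_t\text{ for some }t\ge n\mid\F_n)\to0$ almost surely, because these events decrease to a null set. It follows that $\liminf_n\Prob(\mathcal E_j^c\mid\F_n)=0$. By L\'evy's zero--one law, $\mathcal E_j$ occurs.

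\emph{Step 2: forced assignments count the time spent below zero.} Let $Q(m)$ be the number of forced assignments among the first $m$ assignments to $j$. For $\eta\ge0$, let
\[
 \Gamma_\eta(m)=\#\{1\le i<m:S_{j,i}<-\eta\sqrt i\}.
\]
We claim that, for every rational $\eta>0$,
\begin{equation}\label{eq:sandwich}
 \Gamma_\eta(m)-o(m)\le Q(m)\le\Gamma_0(m)+o(m).
\end{equation}
The stages with $U_t\ge0$ have density zero and $\varepsilon_t$ is nonincreasing, so summation by parts gives $\sum_{t<n}\varepsilon_{t+1}\ind\{U_t\ge0\}=o(E_n)$. The forced assignments to $j$ from such stages therefore number $o(E_n)=o(N_n)$. This is the upper bound at $m=N_n$.

For the lower bound, put $v_l=x_l^2N_{\nu_l+1}$, which is summable by Step 1. At a stage of level $l$ we have $x_l^{1/3}N_t^{2/3}\le v_l^{1/6}\sqrt{N_t}$. So every large $t$ with $U_t<-\eta\sqrt{N_t}$ is deep, and it also has $M_t\ge-c_t$. Apply Lemma \ref{lem:tail} as in Step 3 of the proof of Proposition \ref{prop:starve}, with $N_{\nu_l+1}\wedge N_n$ in place of $Y_l$. The conditional probabilities of an unforced assignment to $j$, summed over these stages $t<n$, are at most
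\[
 O(1)+\sum_lx_l^2(N_{\nu_l+1}\wedge N_n)^2\le O(1)+N_n\sum_lv_l\Bigl(\frac{N_{\nu_l+1}}{N_n}\wedge1\Bigr)=o(N_n),
\]
by dominated convergence. The number of such assignments is thus $o(N_n)$, which is the lower bound at $m=N_n$. Since $N_n$ passes through every large integer, \eqref{eq:sandwich} follows.

\emph{Step 3: passage to the limit.} Let $\Prob'=\Prob(\,\cdot\mid j\notin B_\infty)$, which is well defined by Theorem \ref{thm:sum}. By the central limit theorem, $m^{-1}\Exp\{\Gamma_0(m)-\Gamma_\eta(m)\}\to\frac12-\Phi(-\eta/\sigma_j)$. Letting $\eta\downarrow0$ in \eqref{eq:sandwich}, we see that $\{Q(m)-\Gamma_0(m)\}/m\to0$ in $\Prob'$-probability.

Donsker's theorem remains valid under any measure that is absolutely continuous with respect to $\Prob$ \citep[Section 14]{Billingsley}. The occupation functional is continuous at almost every Brownian path, and $Q$ is monotone. Hence, with $s_n=E_n/k$, under $\Prob'$,
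\[
 \left(\frac{S_{j,\lfloor s_nu\rfloor}}{\sigma_j\sqrt{s_n}},\ \frac{Q(\lfloor s_nu\rfloor)}{s_n}\right)_{u\ge0}\dto\bigl(W(u),\Gamma(u)\bigr)_{u\ge0}
\]
for locally uniform convergence. The inverse of $\Gamma$ has countably many jumps, and by scaling the probability of a jump is the same at every positive level. This probability is therefore zero, and $T$ is almost surely the only solution of $\Gamma(u)=1$. By Lemma \ref{lem:inferior}, $Q(N_n)/s_n\to1$. It follows that $(N_n/s_n,\ U_n/(\sigma_j\sqrt{s_n}))\dto(T,W(T))$, which gives the assertion.
\end{proof}

We finish with the comparison of two treatments. Let $\widehat\sigma_{j,n}^2$ be the sample variances, and put
\[
 Z_n=\frac{\hth_{1,n}-\hth_{2,n}}{(\widehat\sigma_{1,n}^2/N_{1,n}+\widehat\sigma_{2,n}^2/N_{2,n})^{1/2}} .
\]
\citet[Theorem 7.15]{KDB} showed that under a fixed rule, whose inferior exposure is linear, this statistic has the local power of equal allocation. Part (i) below follows their proof, with Theorem \ref{thm:div} supplying the balance.

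\begin{corollary}[Local power of guarded annealed designs]\label{cor:power}
Let $k=2$, let the responses be normal with fixed variances, and assume \eqref{eq:S}. Consider $H_0:\theta_1=\theta_2=\mu$ and the alternatives $\theta_1=\mu$, $\theta_2=\mu-h/\sqrt n$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $J=\infty$, then $Z_n\dto N\bigl(h/\sqrt{2(\sigma_1^2+\sigma_2^2)},\,1\bigr)$ for each $h\ge0$, as under equal allocation.
\item If $J<\infty$, then $q=\Prob_{H_0}(2\notin B_\infty)>0$. Every sequence of tests of asymptotic level $\alpha$ has limiting power at most $1-q+\alpha$, however large the fixed $h$ may be. If also $\inf_nc_{2n}/c_n>0$, the two-sided Wald test of nominal level $\alpha\in(0,1)$ has limiting size strictly below $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The trial up to stage $n$ is a function of the randomization and of the first $n$ entries of each stream. Their joint law under the alternative is contiguous to that under $H_0$. By Theorem \ref{thm:div}, $N_{j,n}/n\to1/2$ in probability under both. Kolmogorov's maximal inequality gives $S_{j,N_{j,n}}=S_{j,\lfloor n/2\rfloor}+o_P(\sqrt n)$. The central limit theorem and the consistency of the sample variances give the limit.

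(ii) Theorem \ref{thm:sum} gives $q>0$. The assignment probabilities cancel from the likelihood ratio, whose logarithm under $H_0$ is
\[
 \Lambda_n=-\frac{h\,S_{2,N_{2,n}}}{\sigma_2^2\sqrt n}-\frac{h^2N_{2,n}}{2\sigma_2^2n}.
\]
On $\{2\notin B_\infty\}$ we have $N_{2,n}=o(n)$, so $\Lambda_n\to0$ in probability there, again by Kolmogorov's inequality. A test $\phi_n$ therefore accepts under the alternative with probability
\[
 \Exp_{H_0}\{(1-\phi_n)e^{\Lambda_n}\}\ge\Exp_{H_0}\bigl[(1-\phi_n)\ind\{2\notin B_\infty\}\bigr]-o(1)\ge q-\alpha-o(1).
\]
For the last claim, work under $H_0$ and condition on $B_\infty$. Given $B_\infty=\{1,2\}$, the argument of (i) gives $Z_n\dto N(0,1)$, since the central limit theorem also persists under an absolutely continuous measure. Given that $j$ is starved, the other sample mean has error $O_P(n^{-1/2})=o_P(N_{j,n}^{-1/2})$. Theorem \ref{thm:arcsine} then gives $|Z_n|\dto|W(T)|/\sqrt T$. This limit is almost surely smaller than $|W(T)|$, which has the law of $|N(0,1)|$. The upper limit of the conditional rejection probability is thus strictly below $\alpha$.
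\end{proof}

\section{Concluding Remarks}\label{sec:end}

Any divergent amount of forced exploration makes the sample means consistent. An equal split among tied treatments can require much more, and the series $J$ measures exactly how much. The cooling schedule and the exploration schedule must therefore be chosen together. Polynomial cooling has to be paid for with polynomial exposure to inferior treatments, or else a best treatment may be starved. With slow enough cooling, Corollaries \ref{cor:slow} and \ref{cor:power} show that two normal treatments can be compared with the local power of equal allocation while the inferior count grows as slowly as desired.

Our exposure statements are almost sure ones. They do not bound expected counts, which rare early errors can dominate. We have not computed the probabilities of the starvation patterns in regime (ii). In regime (i) we exclude almost sure balance, and it remains to decide when balance holds in probability. Links with polynomial tails, responses with only two moments, and schedules that depend on the data also lie outside our results.

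\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman}
D.~A. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{The Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
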